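\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\title[Optimal constant in Burkholder inequality]{The optimal upper constant in Burkholder inequality for real martingales and $1<p\le 26/25$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For $1<p\le 26/25$ we find the optimal constant in the $L^p$ bound of the square function of a real martingale by its maximal function. The same constant fails for complex martingales.
\end{abstract}
\maketitle

\section{Introduction}
The upper half of Burkholder inequality says that for $1<p<\infty$ there is $C_p<\infty$ such that all real-valued martingales $(X_n)_{n=1}^\infty$ satisfy
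\begin{equation}\label{B}
\E S_n(X)^p\le C_p^p\,\E (X_n^*)^p,\quad n=1,2,\ldots.
\end{equation}
As usual, $X_n^*=\max_{j\le n}|X_j|$, $S_n(X)^2=\sum_{j=1}^n(X_j-X_{j-1})^2$ and $X_0=0$. For $r>1$ put
\[
\xi_r=\frac{r-1}{r+1},\quad w_r=\frac{r-1}{r^p-1},\quad
\Lambda_p(r)=(\xi_r+2w_r^2)^{p/2}+pw_r\int_{w_r}^1(\xi_r+w_r^2+v^2)^{p/2-1}\,dv .
\]

\begin{theorem}\label{main}
If $1<p\le 26/25$, then the least constant in \eqref{B} for real martingales is
\[
C_p=\max_{r>1}\Lambda_p(r)^{1/p},
\]
and with this constant \eqref{B} is false for complex martingales. For every $1<p<2$, each constant admissible in \eqref{B} satisfies $C_p^p\ge\sup_{r>1}\Lambda_p(r)$.
\end{theorem}

The comparability of the $p$-th moments of $S_n(X)$ and $X_n^*$ is due to Burkholder \cite{B66} for $p>1$ and to Davis \cite{Davis} for $p=1$. Burkholder \cite{B02} showed that $C_1=\sqrt3$ is optimal, for real, complex and Hilbert-space-valued martingales alike; see also Zorin-Kranich \cite[Section~7.2]{ZK}. This is the result closest to ours. For continuous martingales and $p=1$ the optimal constant, about $1.27267$, was found by Schachermayer and Stebegg \cite{SS}. In the reverse inequality $c_p^p\,\E(X_n^*)^p\le\E S_n(X)^p$, Burkholder's $c_p=1/p$ is optimal for $p\ge2$; see the monograph of Os\k{e}kowski \cite{O12}. We know of no published value of the optimal $C_p$ for any $p\in(1,2)$.

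Let us compare the constants. For $1<p<2$, Garsia \cite[p.~40]{Garsia} obtained $C_p=(2+\sqrt{p+4})/\sqrt p$, and Bogdan and Wi\k{e}cek \cite{BW} obtained $C_p=\sqrt{2/(p(p-1))}$ by means of Bregman divergence. At $p=26/25$ these are about $4.16$ and $6.93$, while the optimal value is about $1.635$. The constant of Theorem~\ref{main} is smaller than $\sqrt3$ and tends to $\sqrt3$ as $p\to1$. The endpoint $26/25$ comes from our estimates, and we do not claim that it is the largest possible. For $26/25<p<2$ we prove only the lower bound, and we do not improve $c_p$.

Theorem~\ref{main} is proved in Section~\ref{proof} by Burkholder's method of special functions \cite{B02}. Our function is built from an inequality for bounded martingales and from the tangent planes of the function appearing there. The planes may be read as hedging strategies in the sense of Beiglb\"ock and Siorpaes \cite{BS}. The extremal example develops the idea behind the sharpness of $\sqrt3$ in \cite{B02}, which corresponds to $r=\infty$. Martingales that drift and rarely jump, like the one ending our example, are familiar from other sharp square function inequalities; see \cite{O12}.

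We finish the introduction with the inequality for bounded martingales. For $|x|\le1$ and $w=1-|x|$, let $T_x$ be a random variable in $[w,1]$ with $\mathbb P(T_x\ge v)=w/v$ for $w<v\le 1$. Integration gives
\begin{equation}\label{mom}
\E T_x^2=1-x^2,\qquad \Var T_x^2=\tfrac43|x|^3(1-|x|).
\end{equation}
For a function $f$ on $(0,\infty)$ and $y>0$ we define
\begin{equation}\label{W}
W^f(x,y)=\E f(y+T_x^2)=f(y+w^2)+2w\int_w^1f'(y+v^2)\,dv .
\end{equation}
With subscripts denoting partial derivatives, $W^f_x=-2\,\mathrm{sign}(x)\int_w^1f'(y+v^2)\,dv$.

\begin{lemma}\label{L1}
If $f$ is concave and $C^2$, $x,x'\in[-1,1]$, $d=x'-x$ and $y>0$, then
\[
W^f(x',y+d^2)\le W^f(x,y)+W^f_x(x,y)\,d .
\]
\end{lemma}
\begin{proof}
Both sides are linear in $f$, and by \eqref{mom} they are equal for affine $f$. On $[y,y+5]$ our $f$ is an affine function plus a positive mixture of the functions $-(t-\cdot)_+$, $t\ge y$. So we may take $f=-(t-\cdot)_+$ and $x\ge0$. Let $\tau=\sqrt{t-y}$.

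If $\tau\ge1$, then $f$ has an affine majorant equal to $f$ on $[y,y+1]$, and the claim follows. If $\tau\le w$, then the right-hand side is $0$, while $f\le0$. Let $w<\tau<1$ and $v=1-x'=w-d$. The right-hand side is $-(\tau-w)(\tau-w+2d)$, which is nonnegative if $v\ge\tau$. If $v<\tau$, then $x'>0$ and $|d|<\tau$. With $\sigma=\sqrt{\tau^2-d^2}$ the claim reads $\sigma^2-2\tau v+v^2\le(\sigma-v)_+^2$, and it holds because $\tau\ge\sigma\vee v$.
\end{proof}

\section{Proof of the optimal inequality}\label{proof}
Let $\phi(y)$ be a positive multiple of $y^{p/2}$, to be normalized later, and let $W=W^\phi$. Then
\begin{equation}\label{LW}
\phi(1)\Lambda_p(r)=W(1-w_r,\xi_r+w_r^2).
\end{equation}

\medskip
We begin with the \textbf{lower bound}. Let $1<p<2$, $r>1$, $s=1-w_r\in(0,1)$ and $K,N\in\mathbb N$. Let $X_1=\pm1$ with equal probabilities. We describe the evolution after $X_1=1$; the other one is its mirror image.

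From $r^j$, $0\le j<K$, the martingale rises to $r^{j+1}$ with probability $r^{-p}$ and otherwise falls to $sr^j$. It stops at $r^K$. On arrival at $r^j$ the squared square function equals $1+\xi_r(r^{2j}-1)\ge\xi_rr^{2j}$.

After the fall, $X/r^j$ moves along the points $x_i=s(1-i/N)$. From $x_i$, $i<N$, it goes to $x_{i+1}$ or to $1$, and from $0$ it goes to $\pm1$. It stops at $\pm1$. The point $x_i$ is reached with conditional probability $w_r/(1-x_i)$, so the size of the last jump of $X/r^j$ converges in law to $T_s$ as $N\to\infty$.

At the terminal time $n$, the fall from $r^j$ thus contributes $1-r^{-p}$ to $\E(X_n^*)^p$ and at least $(1-r^{-p})(\Lambda_p(r)-o(1))$ to $\E S_n(X)^p$. The level $r^K$ contributes $1$ to $\E(X_n^*)^p$. Letting $N,K\to\infty$ we get $C_p^p\ge\Lambda_p(r)$.

In the complex plane we may instead jump from $sr^j$ to $r^j(s\pm \mathrm{i}\sqrt{1-s^2})$. This replaces $T_s^2$ by its mean, and so, by Jensen's inequality, it gives a lower bound strictly larger than $\Lambda_p(r)$.

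It remains to prove \eqref{B} with $C_p^p=\Lambda_p(R)$ for some $R>1$. Such an $R$ then maximizes $\Lambda_p$, and all the assertions follow. From now on
\[
\eps=p-1\in(0,0.04],\qquad \beta=1-p/2\in[0.48,0.5).
\]

\medskip
We next study the \textbf{tangent planes} of $W$ in the variables $x$ and $y-x^2$. The parameters $\lambda$ and $\eta$ are always related by $\lambda=\phi'(\eta)$, and we assume $\eta\ge2.6$. Then $|\phi''|\le\lambda/4$ on $[\eta-0.3,\infty)$. Moreover,
\begin{equation}\label{slope}
|W_x(x,y)|\le2\lambda|x|\quad\text{if } y\ge\eta-0.3 .
\end{equation}
Indeed, since $\phi'$ decreases, it suffices to consider $x=1$. We have $\int_0^1(y+v^2)^{-\beta}dv\le(\operatorname{arsinh}y^{-1/2})^{2\beta}\le\eta^{-\beta}$, because
\[
(\eta-0.3)\sinh^2\eta^{-1/2}\ge\Bigl(1-\frac{0.3}\eta\Bigr)\Bigl(1+\frac1{3\eta}+\frac2{45\eta^2}\Bigr)\ge1 .
\]

Define $g(x,\lambda)=\max_{y>0}[W(x,y)-\lambda(y-x^2)]$, an even function of $x$. The maximum is attained at the point $b=b(x,\lambda)$ where $W_y(x,b)=\E\phi'(b+T_x^2)=\lambda$. Let $0\le x\le1$ and $w=1-x$. Since $\phi'$ is convex and decreasing,
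\begin{equation}\label{b}
\eta-1+x^2\le b\le\eta-w^2 .
\end{equation}
Put $I=\int_w^1\phi''(b+v^2)\,dv\le0$. At $(x,b)$ we have $W_{xy}=-2I$ and $W_{xx}+2W_y=4wI$. Hence
\begin{equation}\label{g}
\begin{gathered}
\rho:=b_x=\frac{2I}{W_{yy}},\qquad g_x=2\lambda x+W_x=-2\int_w^1(\phi'(b+v^2)-\lambda)\,dv,\\
g_{xx}=2I(2w-\rho),\qquad g_\lambda=x^2-b,\qquad g_{x\lambda}=2x-\rho .
\end{gathered}
\end{equation}
Both $I/x$ and $W_{yy}$ are averages of $\phi''$ over $[b+w^2,b+1]$, so they differ at most by the factor $(2.6/(1.6+w^2))^{3/2}$. For $x\le0.35$ the factor is below $1.46$, so $\rho<2w$. Thus $g(\cdot,\lambda)$ is concave on $[-0.35,0.35]$. For $x=a\in[0,0.135]$ the factor is below $1.17$, and \eqref{b} and \eqref{g} give
\begin{equation}\label{a}
\begin{gathered}
2a/1.17\le\rho\le0.316,\qquad \eta-0.234\le b+(1-a)^2\le b+1\le\eta+0.252,\\
0\le-g_x(a,\lambda)\le2|\phi''(\eta-0.24)|\int_{1-a}^1(1-v^2)\,dv\le 2a^2|\phi''(\eta-0.24)|\le\lambda a^2/2 .
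\end{gathered}
\end{equation}

For $|a|\le0.135$, with $b$ and $\rho$ evaluated at $(a,\lambda)$, let
\begin{align*}
L_{a,\lambda}(x,y)&=\lambda(y-x^2)+g(a,\lambda)+g_x(a,\lambda)(x-a)\\
&=W(a,b)+W_x(a,b)(x-a)+\lambda\bigl(y-b-(x-a)^2\bigr).
\end{align*}
For $a\ge0$ we record that
\begin{align}
L_{a,\lambda}(x+d,y+d^2)&=L_{a,\lambda}(x,y)-\bigl(2\lambda x-g_x(a,\lambda)\bigr)d,\label{mart}\\
\partial_\lambda L_{a,\lambda}(x,y)&=y-b-(x-a)^2-\rho(x-a).\label{dl}
\end{align}

\begin{lemma}\label{L2}
Let $0\le a\le0.135$, $\eta\ge2.6$, $|x|\le1$ and $y>0$. Then $L_{a,\lambda}(x,y)\ge W(x,y)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $x\le0.9$;
\item[(ii)] $x\ge a$ and $y\le b(a,\lambda)+(x-a)^2$;
\item[(iii)] $y\le\eta-0.234$.
\end{enumerate}
\end{lemma}
\begin{proof}
We write $L=L_{a,\lambda}$ and omit the argument $\lambda$.

(i) We need $g(x)\le g(a)+g_x(a)(x-a)$. For $|x|\le0.35$ this is concavity. For other $x$ it suffices, by concavity again, to show $g(0)-g(x)\ge-g_x(a)x$. Consider the Bregman divergence $D(Y)=\phi(\eta)+\lambda(Y-\eta)-\phi(Y)$ of $-\phi$. Taylor's formula with integral remainder and the convexity of $|\phi''|$ give $D(Y)\ge\frac12(Y-\eta)^2|\phi''(\eta+\frac13)|$ for $0<Y\le\eta+1$. By \eqref{mom} and \eqref{b},
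\[
g(0)-g(x)=\E D\bigl(b(x)+T_x^2\bigr)\ge\tfrac23|x|^3(1-|x|)\,|\phi''(\eta+\tfrac13)| .
\]
This settles $x\le0$. For $0.35\le x\le0.9$ we use \eqref{a}, the bound $\phi''(\eta-0.24)/\phi''(\eta+\frac13)<1.39$, and $x^2(1-x)>0.079>3\cdot1.39\,a^2$.

(ii) Let $y^\circ=b(a)+(x-a)^2$. Lemma~\ref{L1} with $f=\phi$ gives $L\ge W$ at $(x,y^\circ)$. With $f=-\phi'$, which is concave and increasing, it gives $W_y(x,y^\circ)\ge\lambda$. As $W$ is concave in $y$, the difference $L-W$ is nonincreasing in $y\in(0,y^\circ]$.

(iii) Let $y^\circ=\eta-0.234$. By (ii) and \eqref{a}, $L\ge W$ at $(1,y^\circ)$. By \eqref{slope}, $(L-W)(x,y^\circ)$ is nonincreasing in $x\in[0,1]$, so it is nonnegative there. In view of (i) we may assume $x>0.9$. Then $b(x)>y^\circ$ by \eqref{b}, so $L-W$ is nonincreasing in $y\in(0,y^\circ]$.
\end{proof}

\medskip
We now make the \textbf{choice of $R$}. Let $1/\eps\le r\le4/(3\eps)$. Then $r\ge25$ and $r^\eps\le(100/3)^{1/25}<1.1506$. The function $1/w_r=r^\eps+(r^\eps-1)/(r-1)$ increases. Its value at the right endpoint shows that
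\[
0.865\le w_r\le r^{-\eps}<p^{-3}.
\]
Let $s=1-w_r$, $Y=\xi_r+w_r^2+T_s^2$, and $\lambda=\phi'(\eta)=\E\phi'(Y)$. Then $\E Y=\xi_r+2w_r\in[2.653,3]$, $\Var Y<0.004$ and $Y>2.4$. By the inequality between power means,
\[
3\ge\E Y\ge\eta\ge1/\E Y^{-1}\ge\E Y-\Var Y/2.4\ge2.65 .
\]
From \eqref{LW} and \eqref{g}, with $m=2\lambda-g_x(s,\lambda)$,
\[
\phi(1)\Lambda_p'(r)=\frac{2\lambda}{(r+1)^2}+mw_r',\qquad -rw_r'=w_r\Bigl(\eps-\frac{1-pw_r}{r-1}\Bigr)\le\eps w_r .
\]
By \eqref{a}, $2\lambda\le m\le2\lambda(1+s^2/4)\le2\lambda w_r^{-1/3}$. So $\phi(1)r\Lambda_p'(r)/(\lambda\eps)$ is at least $2(p^{-2}-w_r^{2/3})>0$ at the left endpoint, and at most $1.5-1.73(1-0.135/1.29)<0$ at the right one. We fix a zero $R$ of $\Lambda_p'$ between them.

We normalize $\phi$ so that $\lambda=1$ for $r=R$, and we call the corresponding $\eta$ by the name $\eta_0$. Thus $2.65\le\eta_0\le3$. From now on
\begin{gather*}
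s=1-w_R,\qquad \Gamma=\phi(1)\Lambda_p(R),\qquad \ell(\lambda,y)=L_{s,\lambda}(1,y),\\
m(\lambda)=2\lambda-g_x(s,\lambda),\qquad m_0=m(1).
\end{gather*}
Power means and the equation $\Lambda_p'(R)=0$ give
\begin{equation}\label{R}
\Gamma\ge\phi(\eta_0)=2\eta_0/p,\qquad m_0\eps R^{1-\eps}\ge m_0\eps Rw_R\ge\frac{2R^2}{(R+1)^2}\ge1.849 .
\end{equation}
By \eqref{mart}, $\ell(\lambda,\xi_R)+w_Rm(\lambda)=L_{s,\lambda}(s,\xi_R+w_R^2)$. Since $b(s,1)=\xi_R+w_R^2$, this and \eqref{dl} yield
\begin{equation}\label{touch}
\ell(1,\xi_R)=\Gamma-w_Rm_0,\qquad \ell_\lambda(1,\xi_R)=-w_Rm'(1).
\end{equation}

Let $0.959\le\lambda\le1.0052$, so that $\eta=\eta_0\lambda^{-1/\beta}\in[2.62,3.3]$. We claim that
\begin{equation}\label{second}
m'\ge1.96,\qquad |m''|\le0.2,\qquad 0<\ell_{\lambda\lambda}\le9 .
\end{equation}
Indeed, $m'=2-2s+\rho$, and \eqref{a} gives the first bound. Regard $\rho$ as a function of $b$, with $x=s$ fixed. Then $m''=\rho_b/W_{yy}$ and $\ell_{\lambda\lambda}=(1+w_R\rho_b)/|W_{yy}|$. Here $|W_{yy}|\ge\beta\lambda/(b+1)>1/8$. Also, $\rho_b/\rho$ is a difference of two averages of $(1+\beta)/y$ over $y\in[b+w_R^2,b+1]$. Therefore $|\rho_b|\le0.316\cdot1.5\cdot0.252/2.36^2<0.022$, and \eqref{second} follows.

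\medskip
We proceed to the \textbf{boundary values} of the special function. Let
\[
\kappa=\frac{1-R^{-p}}{1-R^{-2}},\qquad \mu=\frac{1-\kappa}{w_R}=\kappa\,\frac{1-R^{p-2}}{R-1},\qquad \nu=\frac{\mu}{m'(1)} .
\]
Then $0.96\le\kappa\le1$, $0.953\le R\mu\le1$ and $0<\nu\le0.0205$. Put $k(t)=t-t^2$ for $t\le1/2$ and $k(t)=1/4$ for $t>1/2$. For $y\ge0$ define
\[
\lambda(y)=1+\nu k(y-\xi_R),\qquad M(y)=m(\lambda(y)),\qquad h(y)=\ell(\lambda(y),y).
\]
The functions $\lambda(\cdot)$ and $M$ are nondecreasing, $0.959\le\lambda(y)\le1.0052$, and $M\le2.03$. For $y\ge3/2$ we have $\lambda(y)=\lambda_1:=1+\nu/4$. Write $\lambda_1=\phi'(\eta_1)$ and set
\[
y_1=\eta_1-0.3\in[2.32,2.7],\qquad y_2=\eta_1-0.26 .
\]
By \eqref{a} and \eqref{dl},
\begin{equation}\label{neg}
\ell_\lambda(\lambda,y)<0\quad\text{for } 0<\lambda\le\lambda_1,\ y\le y_2,
\end{equation}
and $\ell_\lambda(\lambda(y),y)\ge-3.62$. The function $h$ is $C^1$ with $h'=\lambda+\ell_\lambda\lambda'$, where $0\le\lambda'\le3\nu$. Except at one point, $h''=2\lambda'+\ell_{\lambda\lambda}\lambda'^2+\ell_\lambda\lambda''\ge0$. Together with \eqref{touch} this shows that
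\begin{equation}\label{h}
h\text{ is convex},\quad 0.73\le h'\le\lambda_1,\quad h(\xi_R)=\Gamma-w_Rm_0,\quad h'(\xi_R)=\kappa .
\end{equation}
In particular,
\begin{equation}\label{h1}
h(1)-\Gamma\le-1.73+\lambda_1/13<-1.65 .
\end{equation}
The next estimate is an equality at $y=\xi_R$, $r=R$.

\begin{lemma}\label{L3}
For $0\le y\le y_1$ and $r\ge1$,
\[
r^p\Bigl[h\Bigl(\frac{y+(r-1)^2}{r^2}\Bigr)-\Gamma\Bigr]\le h(y)-\Gamma-M(y)(r-1).
\]
\end{lemma}
\begin{proof}
Let $r>1$, $u=r/R$ and $t=y-\xi_R\in[-1,1.8]$. The Bregman divergence $F(t)=h(\xi_R+t)-h(\xi_R)-\kappa t$ is nonnegative and convex. Write $k=k(t)$. If $t\le1/2$, then $|k|\le2|t|$. Since $\ell(\lambda,y)=\ell(\lambda,\xi_R)+\lambda t$, we get from \eqref{touch} and \eqref{second} that
\begin{equation}\label{F}
F(t)\le w_R\mu(t-k)+\nu kt+\tfrac92\nu^2k^2\le0.09\,t^2,\qquad -\xi_R\le t\le1/2 .
\end{equation}
For all our $t$ we have $k^2\le4(t-k)$, so \eqref{second} also gives
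\[
M(y)\le m_0+\mu k+0.1\nu^2k^2\le m_0+\mu t-0.99\mu(t-k).
\]
The argument of $h$ on the left-hand side of the lemma is $\xi_R+t'$, where $t'=r^{-2}t+(1-r^{-2})(\xi_r-\xi_R)$. Hence the right-hand side minus the left-hand side is at least
\begin{equation}\label{split}
\Psi(r)+t\,\Theta(r)+0.94(1-1/r)\,u\,(t-k)-\bigl[r^pF(t')-F(t)\bigr],
\end{equation}
where
\begin{align*}
\Psi(r)&=m_0(r^p-1)(w_R-w_r)-\kappa r^p(1-r^{-2})(\xi_r-\xi_R),\\
\Theta(r)&=\kappa(1-r^{p-2})-\mu(r-1).
\end{align*}
Both $\Psi$ and $\Theta$ vanish at $1$ and $R$, and $\Psi'(R)=-(R^p-1)\phi(1)\Lambda_p'(R)=0$.

Let $c=\sin(\pi\eps)/\pi\ge0.997\eps$. Recall that $r^{-\gamma}=c\int_0^\infty v^{-\gamma}(v+r)^{-1}dv$ for $\gamma=\eps$ and $\gamma=1-\eps$. The function $r^{1-\eps}\Psi(r)$ is a quadratic polynomial minus $m_0r(r-s)r^{-\eps}$. Taking its divided difference at the nodes $1,R,R,r$ we obtain
\[
r^{1-\eps}\Psi(r)=(r-1)(r-R)^2\,m_0c\int_0^\infty\frac{v^{1-\eps}(v+s)\,dv}{(v+1)(v+R)^2(v+r)} .
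\]
We drop $s$ and substitute $v=Rz$. This gives $\Psi(r)\ge(1-1/r)(1-u)^2r^\eps m_0cR^{1-\eps}J$, where
\[
J=\int_0^\infty\frac{z^{2-\eps}\,dz}{(z+1/R)(z+1)^2(z+u)} .
\]
Since $\int_0^\infty z(1+z)^{-3}dz=1/2$, the Cauchy--Schwarz inequality and Euler's beta integral yield
\begin{align*}
\frac1{4J}&\le\int_0^\infty\frac{z^\eps(z+1/R)(z+u)}{(1+z)^4}\,dz\\
&=\frac\eps{6c}\Bigl[(2+\eps)(1+\eps)+\Bigl(\frac1R+u\Bigr)(1-\eps^2)+\frac uR(2-\eps)(1-\eps)\Bigr]\le\frac{1.081\,\eps}{6c}(2+u).
\end{align*}
By \eqref{R},
\[
\Psi(r)\ge2.54\,(1-1/r)\,r^\eps\,\frac{(1-u)^2}{2+u} .
\]
Similarly, the nodes $1,R,r$ give
\[
\Theta(r)=\kappa(r-1)(R-r)\,c\int_0^\infty\frac{v^{\eps-1}\,dv}{(v+1)(v+R)(v+r)}=\theta\,(1-1/r)(1-u),
\]
where $0\le\theta\le1$, because $(v+R)(v+r)\ge Rr$.

Next, $|\xi_r-\xi_R|\le2|1-u|/(r+1)$ and $2+u\le1.02(r+1)$. By \eqref{F} and the convexity of $F$,
\[
r^pF(t')-F(t)\le r^p(1-r^{-2})F(\xi_r-\xi_R)\le0.37\,(1-1/r)\,r^\eps\,\frac{(1-u)^2}{2+u} .
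\]
Thus \eqref{split} is nonnegative provided that
\[
\frac{2.17(1-u)^2}{2+u}+\theta t(1-u)+0.94\,u(t-k)\ge0 .
\]
This is clear if $t(1-u)\ge0$. If $u>1$ and $0<t\le1.8$, then $t-k\ge0.47t^2$, and the discriminant condition $4\cdot2.17\cdot0.94\cdot0.47\,u\ge2+u$ holds. Let $u<1$ and $-1\le t<0$, so that $t-k=t^2$. For $u\ge1/3$ the discriminant condition $4\cdot2.17\cdot0.94\,u\ge2+u$ holds. For $u<1/3$ the worst case is $\theta=1$, $t=-1$, and then
\[
2.17(1-u)^2-(2+u)(1-1.94u)=0.17-1.46u+4.11u^2>0.\qedhere
\]
\end{proof}

Let $H$ be the continuous function equal to $h$ on $[0,y_1]$, equal to $\phi$ on $[y_2,\infty)$, and affine on $[y_1,y_2]$. Since $g(s,\lambda_1)+g_x(s,\lambda_1)w_R\le g(0,\lambda_1)$, we have $\ell(\lambda_1,y)\le\phi(\eta_1)+\lambda_1(y-\eta_1)$. Combined with Lemma~\ref{L2}(iii) this gives $0\le h(y_2)-\phi(y_2)\le0.26^2\lambda_1/8$. Consequently,
\begin{equation}\label{H}
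0.78\le H'\le\lambda_1\ \text{ on }(y_1,y_2),\qquad H\le h\wedge\Gamma\ \text{ on }[0,y_2],\qquad 0<H'\le\phi'\wedge1.06 .
\end{equation}
In particular, $H-\phi$ is nonincreasing and nonnegative. Let $G(r,y)=r^p[H(y/r^2)-\Gamma]$. The following lemma controls the jumps that increase the maximal function.

\begin{lemma}\label{L4}
Let $|x|\le1$, $y>0$ and $r\ge1$. Put $q=M(y)-1.7(1-x)$ if $x>0$, and $q=0$ if $x\le0$. Then
\[
G\bigl(r,y+(r-x)^2\bigr)\le G\bigl(1,y+(1-x)^2\bigr)-q(r-1).
\]
\end{lemma}
\begin{proof}
Let $\zeta=(y+(r-x)^2)/r^2$. Except at finitely many points, the derivative of the left-hand side in $r$ equals $r^\eps Q$, where
\[
Q=p(H(\zeta)-\Gamma)+2H'(\zeta)(1-x/r-\zeta).
\]
If $\zeta>y_2$, then by \eqref{R}, $Q=2\phi'(\zeta)(1-x/r)-p\Gamma\le2.12(1-x/r)-5.3$. If $y_1<\zeta<y_2$, then by \eqref{H}, $Q\le-1.56(1.32+x/r)$. If $\zeta<y_1$, then we write $2(1-x/r-\zeta)=1-\zeta-(y+x^2)/r^2$, and \eqref{h}, \eqref{h1} and \eqref{H} give
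\[
Q\le h(\zeta)+h'(\zeta)(1-\zeta)-\Gamma-0.73x^2/r^2\le-1.65-0.73x^2/r^2 .
\]
Thus $Q<0$ always, which settles the case $x\le0$. If $x>0$ and $r\le4/3$, then
\[
-Q\ge2.03\wedge(1.65+0.41x^2)\ge0.33+1.7x\ge q,
\]
and the claim follows by integration.

Let $x>0$ and $r\ge4/3$, so that $r^{p-2}\le0.76$. First take $x=1$. For $y\le y_1$ we have $\zeta\le y\vee1\le y_1$, and the claim is Lemma~\ref{L3}. For $y>y_1$ the function $M$ is constant, so it suffices to compare the derivatives in $y$, that is, to check $r^{p-2}H'(\zeta)\le H'(y)$. If $y<y_2$, then $\zeta<y_2$ and $0.76\lambda_1<0.78$. If $y>y_2$, then $r^{p-2}H'(\zeta)\le\phi'(r^2\zeta)\le\phi'(y)$.

For $0<x<1$ we apply the case $x=1$ at $y''=y+(1-x)^2$. The claim follows because $y+(r-x)^2=y''+(r-1)^2+2(1-x)(r-1)$, $G_y\le0.76\cdot1.06<0.85$ and $M(y'')\ge M(y)$.
\end{proof}

\medskip
We are ready to define the \textbf{special function}. For $|x|\le1$ let
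\begin{align*}
U_1(x,y)&=\inf\{L_{a,\lambda}(x,y):\ |a|\le s,\ 0<\lambda\le\lambda(y)\},&& 0<y<y_2,\\
U_2(x,y)&=W(x,y)+H(y)-\phi(y),&& y\ge y_1 .
\end{align*}
Set $U=U_1$ for $y<y_1$, $U=U_1\wedge U_2$ for $y_1\le y<y_2$, and $U=U_2=W$ for $y\ge y_2$. The function $U$ is Borel and even in $x$.

Let $x\ge0$. By the concavity of $g$, the infimum over $a$ is attained at $a=x\wedge s$. For this $a$ the derivative \eqref{dl} is negative for small $\lambda$, by \eqref{b}. So the infimum over $\lambda$ is also attained, and at a minimizer
\begin{equation}\label{foc}
y\le b+(x-a)^2+\rho(x-a).
\end{equation}
By \eqref{neg}, $U_1(1,y)=h(y)$. Hence \eqref{H} gives $U(\pm1,y)=H(y)$ for all $y>0$.

\begin{lemma}\label{L5}
Let $0\le x\le1$ and $y>0$. Then $U(x,y)\ge\phi(y)$. Moreover, there is $A\in[0,q]$, with $q$ as in Lemma~\ref{L4}, such that
\[
U\bigl(x',y+(x'-x)^2\bigr)\le U(x,y)-A(x'-x),\qquad |x'|\le1 .
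\]
\end{lemma}
\begin{proof}
Suppose that $U(x,y)=U_2(x,y)$, and take $A=-W_x(x,y)$. Clearly $U_2\ge W\ge\phi$. The displayed inequality follows from Lemma~\ref{L1} and the monotonicity of $H-\phi$. By \eqref{slope}, $0\le A\le2\lambda_1x\le q$.

Otherwise $U(x,y)=L_{a,\lambda}(x,y)$ for a minimizer as above, and we take $A=2\lambda x-g_x(a,\lambda)\ge0$. This expression vanishes for $x=0$, and its derivative in $\lambda$ is $2(x-a)+\rho\ge0$. For $x>0$ the concavity of $g$ therefore gives
\[
A\le2\lambda(y)x-g_x(s,\lambda(y))=M(y)-2\lambda(y)(1-x)\le q .
\]
Let $y'=y+(x'-x)^2$. By \eqref{mart}, $U(x,y)-A(x'-x)=L_{a,\lambda}(x',y')$.

We claim that $L_{a,\lambda}(x',y')\ge W(x',y')$. If $x'\le0.9$, this is Lemma~\ref{L2}(i). If $x'\ge x+\rho/2$, then \eqref{foc} gives $y'\le b+(x'-a)^2$, and Lemma~\ref{L2}(ii) applies. In the remaining case $|x'-x|\le0.158$, so $y'\le y_2+0.025\le\eta-0.234$, and Lemma~\ref{L2}(iii) applies.

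Taking $x'=x$ we get $U(x,y)\ge\phi(y)$. If $y'\ge y_2$, then $U(x',y')=W(x',y')\le L_{a,\lambda}(x',y')$. If $y'<y_2$, then $U(x',y')\le U_1(x',y')\le L_{a,\lambda}(x',y')$, because $\lambda\le\lambda(y')$.
\end{proof}

\medskip
Finally, we prove the \textbf{upper bound}. For $y,z>0$ and $|x|\le z$ let
\[
B(x,y,z)=z^p\bigl[U(x/z,y/z^2)-\Gamma\bigr],\qquad B(0,0,0)=0 .
\]
Then $B\ge\phi(y)-\Gamma z^p$, $B(\pm z,y,z)=G(z,y)$, and $|B|$ is at most a constant multiple of $y^{p/2}+z^p$. We claim that for each $(x,y,z)$ in the domain there is a real number $A$ such that
\begin{equation}\label{conc}
B\bigl(x+d,\,y+d^2,\,z\vee|x+d|\bigr)\le B(x,y,z)-Ad,\qquad d\in\mathbb R .
\end{equation}
At the origin this holds with $A=0$, by \eqref{h1}. Elsewhere we may assume that $z=1$ and $x\ge0$, and we take $A$ from Lemma~\ref{L5}. That lemma is \eqref{conc} for $|x+d|\le1$. If $x+d=r>1$, then by Lemmas~\ref{L4} and~\ref{L5},
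\[
G(r,y+d^2)\le G\bigl(1,y+(1-x)^2\bigr)-A(r-1)\le B(x,y,1)-A(1-x)-A(r-1).
\]
If $x+d=-r<-1$, then we apply Lemma~\ref{L4} to $-x$ and get
\[
G(r,y+d^2)\le G\bigl(1,y+(1+x)^2\bigr)\le B(x,y,1)+A(1+x)\le B(x,y,1)-Ad .
\]
This proves \eqref{conc}.

Let $X$ be a real martingale. We may assume that $\E(X_n^*)^p<\infty$, so the variables $B_j=B(X_j,S_j(X)^2,X_j^*)$, $j\le n$, are integrable. By \eqref{h1}, $B_1\le0$. Integrating \eqref{conc} against the conditional law of $X_{j+1}-X_j$ given $X_1,\ldots,X_j$, we obtain $\E B_{j+1}\le\E B_j$. Therefore
\[
\phi(1)\bigl[\E S_n(X)^p-\Lambda_p(R)\,\E(X_n^*)^p\bigr]\le\E B_n\le0 .
\]
This is \eqref{B} with $C_p^p=\Lambda_p(R)$, and Theorem~\ref{main} is proved.

\end{document}
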